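# The Sample Complexity of Safe Contextual Control via Barycentric Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Planner that learns its constraints from a black-box Simulator must act in contexts that were never simulated. We determine, up to polynomial slack, how many feasibility samples this takes when the feasible context–action pairs form an arbitrary unknown convex set. For every deployment law and simulation law of the context, the answer is a *barycentric width*: the smallest approximate rank of a martingale coupling between the two laws. The upper bound (Theorem 1) adds one regressed *virtual sample* to the convex hull of the data and returns exactly feasible actions. The lower bound (Theorem 2) holds for every interface, including an arbitrary message from a party that knows the constraints. For Gaussian contexts in dimension $d$, simulated with extra noise of scale $\sigma$, the complexity is $d^{\Theta(\sigma^{-2}\ln d)}$, whereas convex hulls need exponentially many samples. For adversarial contexts, convex hulls are optimal up to polynomial factors.

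## I. Introduction

A learned world model can produce safe actions without revealing the constraints that make them safe. Li [1] formalized this situation as *safety-critical contextual control*. A Simulator supplies feasibility samples, and a Planner uses them, together with an observed context, to choose an action that is safe and cheap. The controller of [1] builds on penalized predictive control [2]. It fits a conditional kernel density estimate and follows its score.

The resulting guarantee bounds the *distance* from the action to the feasible set. With $N$ samples, $m$ action coordinates and $d$ context coordinates, its statistical term is of order $N^{-1/(m+d+4)}$. The guarantee therefore needs exponentially many samples, and [1] leaves high-dimensional certificates open. It is also unclear where the difficulty comes from: the estimator, the restriction to samples, or the problem itself.

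If the Simulator can be run at the current context, any sample it returns is already safe. The difficulty lies in carrying samples from one context to another. So we ask: *how much must a Planner learn from a world model before it can act safely, and as cheaply as the Simulator, in a new context?*

We answer this for jointly convex constraints and all context distributions. Suppose a new context is the mean of a distribution of simulated contexts. The mean of the corresponding safe actions is then safe, and the Planner may estimate it by regression. Many such distributions are available, and the Planner should choose those that make the regression easiest. Our main result is that no method does substantially better than this.

*1) Safe Sets Built from Samples:* Interpolating feasible samples is the basis of approximate multiparametric programming [3] and of learning model predictive control (MPC) [4]. These methods certify only contexts in the convex hull of the data. Barrier functions learned from demonstrations [5] rely on covering the relevant region. Reconstructing a convex body from samples also takes superpolynomially many of them [6]. Our Planner certifies actions far outside the hull and never reconstructs the feasible set.

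*2) Learned Controllers and Demonstrations:* Scenario and validation methods [7], [8] certify a policy from a chosen class. They do not say how large the class must be to contain a safe policy. Pfrommer et al. [9] compare randomized and barrier smoothing of an MPC expert, taking the accuracy of the supervised learner as an assumption. Learning one correct answer among many has been studied for finite reward classes [10] and through distribution-free combinatorial dimensions [11]. Convex constraint sets have infinite VC dimension, and here the context law decides the complexity.

*3) Couplings, Widths and Duality:* Martingale couplings go back to Strassen [12]. The use of duality to turn the absence of a low-rank approximation into a lower bound follows the pattern of factorization-norm arguments in communication complexity [13] and privacy [14]. Our hard instances use Johnson–Lindenstrauss projections [15]. Smoothing followed by truncation at logarithmic degree is in the spirit of Pisier's $K$-convexity estimate [16]. Bizeul and Klartag [17] analyze projection estimators for scalar regression in the same subexponential regime.

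**The paper makes three contributions.**

*First*, we characterize the sample complexity of safe contextual control for every pair of context laws (Theorems 1 and 2). The bounds involve no facet count, curvature, margin or condition number of the feasible sets. They also show that feasibility samples are, up to polynomial slack, as informative as any other interface (Corollary 1).

*Second*, we evaluate the complexity when the Simulator is run on noisy copies of the context. It is quasi-polynomial for every Lipschitz image of a Gaussian, and the exponent is tight up to a constant for the Gaussian itself (Theorem 3).

*Third*, we show that for the worst context law on a given set, the complexity is the number of vertices of a smallest enclosing polytope (Theorem 4).

To our knowledge, no matching characterization of this kind was known. We assume joint convexity and known context laws throughout, and we count only information about the constraints.

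## II. Problem Formulation

The Planner observes a context $\xi\in\mathbb R^d$ and chooses an action $u\in\mathbb R^m$. We put $n=d+m$.

**Notation.** $\|\cdot\|$ is the Euclidean norm (Frobenius for tensors), and $\mathbb B$ is its unit ball. $C$ denotes a large universal constant that may change between occurrences. Mutual information $I(\cdot\,;\cdot)$ is in nats. All maps are measurable.

### A. The Unknown Feasibility Graph

Let $\mathcal M(\xi)$ be the set of safe actions at $\xi$, and let $\mathcal G=\{(\xi,u):u\in\mathcal M(\xi)\}$.

**Assumption 1 (Joint Convexity).** $\mathcal G$ is closed and convex. The cost is the last action coordinate, $c(u)=u_m$, and it lies in $[0,1]$ on $\mathcal G$.

Any continuous jointly convex cost with values in $[0,1]$ takes this form after passing to its epigraph. The assumption covers unknown linear dynamics with arbitrary convex constraints, where $u$ may be a whole input sequence. It also covers dynamics that are linear in $u$ and in a nonlinear embedding $\xi$ of the state, since the context laws may be singular.

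Convexity of each $\mathcal M(\xi)$ alone would not be enough. It allows $\mathcal M(\xi)=\{F(\xi)\}$ for an arbitrary function $F$.

### B. The Simulator and the Planner

Contexts in deployment have law $P$. Contexts in simulation have a reference law $Q$ with compact support $\Omega$, which we take to span $\mathbb R^d$ affinely. By John's theorem, we may choose affine coordinates in which
$$\mathbb B\subseteq\operatorname{conv}\Omega\subseteq d\,\mathbb B. \tag{1}$$

**Definition 1 (Simulator).** When queried at $x\in\Omega$, the Simulator returns an action $U\in\mathcal M(x)$. The action is drawn afresh from a law that depends only on $x$ and is otherwise arbitrary. We write $J_Q$ for the expected cost of $U$ when $x\sim Q$.

If the Simulator returns optimal actions, $J_Q$ is the optimal expected cost under $Q$. All queries precede the arrival of $\xi$. The Planner then outputs an action $u$ or abstains. Its loss $\ell$ equals $c(u)$ if $u\in\mathcal M(\xi)$, and equals $1$ otherwise. Abstention counts as a failure.

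**Problem $\mathcal P(P,\delta,\gamma)$ (Safe Contextual Control).** For every $\mathcal G$ and every Simulator, ensure
$$\Pr[u\in\mathcal M(\xi)]\ge1-\delta,\qquad \mathbb E\,\ell\le J_Q+\gamma, \tag{2}$$
where the probability is over the data and an independent $\xi\sim P$.

For $\gamma\ge1$, only safety is required. We compare two measures of difficulty.

- $\mathsf N_m(P,\delta,\gamma)$ is the least number of queries, possibly adaptive, that solves the problem.
- $\mathsf B_m(P,\delta,\gamma)$ is the least number of bits that solves it when an encoder who knows $\mathcal G$ and the Simulator sends the Planner one message in advance. Shared randomness is allowed.

The message could describe a score network, a barrier function or an explicit MPC law.

### C. Barycentric Width

A *kernel* $K$ assigns to each $\xi$ a measure $K(\xi,\cdot)$ on $\Omega$ of total mass $\mu(\xi)\le1$. We write $Kf(\xi)=\int f(x)K(\xi,dx)$.

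**Definition 2 (Barycentric Width).** A kernel is *$(\varepsilon,\delta,\gamma)$-admissible* if

- (K1) $\left\|\int(x-\xi)K(\xi,dx)\right\|\le\varepsilon$ for $P$-almost every $\xi$;
- (K2) $\mathbb E_P\,\mu\ge1-\delta$;
- (K3) $\mathbb E_P K\psi\ge\mathbb E_Q\psi-\gamma$ for all $\psi:\Omega\to[0,1]$.

The *width* $\mathsf D(\varepsilon,\delta,\gamma)$ is the least dimension of a subspace $V\subseteq L^2(P)$ for which some admissible $K$ satisfies
$$\operatorname{dist}_{L^2(P)}(Kf,V)\le\varepsilon\quad\text{for all }f:\Omega\to[-1,1]. \tag{3}$$
It is infinite if there is no such pair.

With zero tolerances, (K1)–(K3) describe exactly the martingale couplings of $P$ and $Q$. The width depends only on $P$, $Q$ and the tolerances. It does not involve $\mathcal G$ or the action space.

Exact safety requires a small margin in the context. For $\iota\in(0,1/2]$, let $P_\iota$ be the law of $(1-\iota)\xi$ with $\xi\sim P$. Some margin is unavoidable. If $P=Q$ is uniform on a circle, every context is an extreme point, and the singleton example above is jointly convex for every continuous $F$.

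## III. Control Synthesis via a Virtual Sample

Fix an admissible kernel $K$ and a subspace $V$ satisfying (3), with orthonormal basis $\phi_1,\dots,\phi_D$. We work in the convex cone
$$\mathcal G^+=\{t\,(1,x,u):t\ge0,\ (x,u)\in\mathcal G\}.$$

A *draw* is a pair $(\xi,z)$ generated as follows. Sample $\xi\sim P$. With probability $\mu(\xi)$, query the Simulator at $X\sim K(\xi,\cdot)/\mu(\xi)$ and set $z=(1,X,U)$. Otherwise set $z=0$.

A conditional mean of $z$ lies in $\mathcal G^+$, but an estimate of it need not, because $\mathcal G$ may be arbitrarily thin. We therefore regress in a basis made of feasible samples and round every coefficient *upward*. The error is then itself a nonnegative combination of feasible samples.

**Algorithm 1 (Virtual-Sample Planner).** The parameters are $N_0$, $N_1$ and $\tau$.

1. *Anchors.* By (1), each of $\pm e_1,\dots,\pm e_d$ is a convex combination of $d+1$ points of $\Omega$. Query these points.
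2. *Frame.* Take $N_0$ draws. Among their vectors $z$, choose linearly independent $v_1,\dots,v_s$, with $s\le n+1$, so that all of them lie in
$$\mathcal C=\Big\{\sum_j b_jv_j:\ |b_j|\le2\Big\}.$$
A basis of maximal volume works, and a suitable basis can be found in polynomial time [18]. Let $b_j(z)$ be the coefficients of $z\in\mathcal C$, and put $b_j(z)=0$ for $z\notin\mathcal C$.
3. *Regression.* Take $N_1$ further draws $(\xi_i,z_i)$ and set
$$\hat g_j(\xi)=\frac1{N_1}\sum_{i=1}^{N_1}b_j(z_i)\sum_{l=1}^D\phi_l(\xi_i)\phi_l(\xi).$$
4. *Action.* At the context $\xi'=(1-\iota)\xi$, form the virtual sample
$$\hat y(\xi)=\sum_j(\hat g_j(\xi)+\tau)\,v_j.$$
Let $\hat{\mathcal M}(\xi')$ be the set of $u$ for which $(1,\xi',u)$ is a nonnegative combination of $\hat y(\xi)$ and the observed vectors $(1,X,U)$. Minimize $c$ over $\hat{\mathcal M}(\xi')$, and abstain if no minimizer exists.

With the frame fixed, the regression targets are $g_j(\xi)=\mathbb E[b_j(z)\mid\xi]$.

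**Proposition 1 (Exact Feasibility).** *If $|\hat g_j(\xi)-g_j(\xi)|\le\tau$ for all $j$, then $\hat{\mathcal M}(\xi')\subseteq\mathcal M(\xi')$.*

*Proof.* By linearity,
$$\hat y(\xi)=\mathbb E\big[z\,\mathbf 1\{z\in\mathcal C\}\mid\xi\big]+\sum_j\lambda_jv_j,\qquad \lambda_j=\hat g_j(\xi)-g_j(\xi)+\tau\in[0,2\tau]. \tag{4}$$
The first term is in $\mathcal G^+$ because $\mathcal G$ is closed and convex. So are the $v_j$ and the other observed vectors. Hence every nonnegative combination used in Step 4 is in $\mathcal G^+$. ∎

It remains to control the regression error and the mass discarded outside $\mathcal C$.

**Lemma 1 (Statistical Errors).** *Let $N_0>n+1$, and let $(\xi,z)$ be a fresh draw. Then*
$$\Pr[z\notin\mathcal C]\le\frac{1+(n+1)\ln(N_0+1)}{N_0-n-1}.$$
*Given the frame, $\mathbb E|\hat g_j(\xi)-g_j(\xi)|^2\le4\varepsilon^2+4D/N_1$ for every $j$.*

*Proof.* The first bound is a sample-compression argument [19]. Let $q=\Pr[z\notin\mathcal C\mid\mathcal C]$. There are at most $(N_0+1)^{n+1}$ possible index sets for the frame. For a fixed index set, at least $N_0-n-1$ draws are independent of the box it defines, and all must lie in that box if it is chosen. Thus
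$$\Pr[q>t]\le(N_0+1)^{n+1}e^{-t(N_0-n-1)}.$$
Integrating the minimum of this bound and $1$ gives the claim.

For the second bound, $g_j=Kf_j$, where $f_j(x)=\mathbb E[b_j(1,x,U)]\in[-2,2]$. By (3), $g_j$ is within $2\varepsilon$ of its projection onto $V$. The estimator $\hat g_j$ is unbiased for that projection, and each of its $D$ coefficients has variance at most $4/N_1$. ∎

## IV. Width and Sample Complexity

### A. Safety Bound

**Theorem 1 (Achievability).** *There is a universal constant $C_0$ such that, for all $P,Q,m,\delta,\gamma$, all $\iota\in(0,1/2]$ and $\varepsilon=(\iota/n)^{C_0}$,*
$$\mathsf N_m(P_\iota,\ \delta+\iota,\ \gamma+2\iota)\ \le\ \varepsilon^{-2}\big(1+\mathsf D(\varepsilon,\delta,\gamma)\big). \tag{5}$$
*Algorithm 1 attains this bound with nonadaptive queries.*

*Proof.* Assume the width $D$ is finite, and take $K,V$ attaining it. Set $\tau=\iota^2/(16n^3)$ and $N_1=\lfloor D/\varepsilon^2\rfloor+1$. Choose $N_0\le(n/\iota)^C$ so that the first bound of Lemma 1 is at most $\iota\tau/4$. For large $C_0$, the number of queries is at most the right side of (5), and
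$$\varepsilon\le\tau,\qquad 8(n+1)\varepsilon^2/\tau^2\le\iota/4.$$
By Lemma 1 and Markov's inequality, the following holds with probability at least $1-\iota/2$ over the data and $\xi$:
$$\max_j|\hat g_j(\xi)-g_j(\xi)|\le\tau,\qquad\Pr[z\notin\mathcal C\mid\xi,\mathcal C]\le\tau. \tag{6}$$
Suppose that (6) holds and that $\mu=\mu(\xi)\ge\iota/4$.

*The Planner acts safely.* Every sample has $\|(1,X)\|_1\le1+d^{3/2}$. In (4), a mass of at most $\tau$ is removed and a mass of at most $2(n+1)\tau$ is added. By (K1), the first $1+d$ coordinates of $\hat y(\xi)$ therefore equal $\mu\,(1,\xi)+\Delta$, where
$$\|\Delta\|_1\le\sqrt d\,\varepsilon+(2n+3)\tau(1+d^{3/2})\le4n^3\tau=\iota^2/4.$$
Now write
$$(1,\xi')=\frac{1-\iota}{\mu}\big(\mu\,(1,\xi)+\Delta\big)+\Big[(\iota,0)-\frac{1-\iota}{\mu}\Delta\Big].$$
Since $\|\Delta\|_1/\mu\le\iota$, the bracket lies in $\{(t,x):\|x\|_1\le t\}$. This cone is generated by the vectors $(1,\pm e_i)$, so the anchors can supply the bracket. Adding them to $\frac{1-\iota}{\mu}\hat y(\xi)$ gives a vector $(1,\xi',u^\circ)$ with $u^\circ\in\hat{\mathcal M}(\xi')$.

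By Proposition 1, $\hat{\mathcal M}(\xi')$ is a nonempty polyhedron inside $\mathcal M(\xi')$. The cost is bounded on it, so a minimizer exists and is safe.

*Cost.* The linear functional $r(t,x,u)=t-u_m$ takes values in $[0,t]$ on $\mathcal G^+$. Put $\psi(x)=\mathbb E[1-c(U)\mid X=x]$. By (4) and (6), $r(\hat y(\xi))\ge K\psi(\xi)-\tau$. The anchors contribute nonnegatively to $r$, and $\mu\le1$. Hence
$$1-\ell\ \ge\ 1-c(u^\circ)\ \ge\ (1-\iota)\,r(\hat y(\xi))\ \ge\ K\psi(\xi)-\iota-\tau.$$

*Averaging.* Contexts with $\mu<\iota/4$ contribute at most $\iota/4$ to each of $\mathbb E\mu$ and $\mathbb EK\psi$. By (K2), the Planner is safe with probability at least $1-\delta-3\iota/4$. By (K3),
$$\mathbb E[1-\ell]\ \ge\ \mathbb E_Q\psi-\gamma-\iota-\tau-3\iota/4\ \ge\ 1-J_Q-\gamma-2\iota.\qquad∎$$

The proof also shows that the Planner outputs an unsafe action with probability at most $\iota/4$. Its other failures are abstentions, which it can detect.

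### B. A Converse for Every Interface

A large width says that every barycentric kernel makes regression hard. A Planner, however, need not use regression, and its choice of safe actions can depend on $\mathcal G$. We use duality to obtain one test that every kernel must pass, and then hide that test in a random constraint set.

**Definition 3 (Spread Pair).** Let $H$ be a Euclidean space. Maps $\alpha:\mathbb R^d\to H$ and $\beta:\Omega\to H$ form a *$D$-spread pair* if
$$\sup_x\|\beta(x)\|\le1,\qquad\mathbb E_P\|\alpha\|^2\le1,\qquad\mathbb E_P[\alpha\alpha^\top]\preceq I/D.$$

The next lemma says that a Planner with little information about a random projection cannot place its action near the projection of a vector correlated with $\alpha(\xi)$.

**Lemma 2 (Correlation Requires Information).** *Let $(\alpha,\beta)$ be $D$-spread, with $\beta$ taking values $\beta_1,\dots,\beta_M$. Let $h\ge\ln(2M)$, and let $G:H\to\mathbb R^h$ be a standard Gaussian matrix. Let $\Theta$ satisfy $I(G;\Theta)\le D$, let $\xi\sim P$ be independent of $(G,\Theta)$, and let $w=w(\Theta,\xi)\in\mathbb R^h$. Suppose that on an event $S$, a random probability vector $\nu$ satisfies $\|w-G\sum_j\nu_j\beta_j\|\le1$. Then*
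$$\mathbb E\Big[\mathbf 1_S\sum_j\nu_j\langle\alpha(\xi),\beta_j\rangle\Big]\le C\sqrt{\ln(2M)/h}.$$

*Proof.* Write $\alpha=\alpha(\xi)$ and define
$$Y=\max_j\big|\langle G\alpha,G\beta_j\rangle-h\langle\alpha,\beta_j\rangle\big|,\qquad\rho=1+\max_j\|G\beta_j\|.$$
Given $\xi$, each expression inside the absolute value is a sum of $h$ independent centered variables with subexponential norm at most $C\|\alpha\|$. Bernstein's inequality and a union bound give $\mathbb EY\le C\sqrt{h\ln(2M)}$.

The variable $\rho$ is a $1$-Lipschitz function of $G$. Gaussian concentration gives $\operatorname{Var}\rho\le1$ and
$$R:=\mathbb E\rho\le1+\sqrt h+\sqrt{2\ln M}\le4\sqrt h.$$

Let $\bar w$ be the projection of $w$ onto $R\,\mathbb B$. On $S$ we have $\|w\|\le\rho$, and so $\|w-\bar w\|\le(\rho-R)_+$. Therefore, on $S$,
$$h\sum_j\nu_j\langle\alpha,\beta_j\rangle\le|\langle G\alpha,\bar w\rangle|+\|G\alpha\|\big(1+(\rho-R)_+\big)+Y. \tag{7}$$
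The middle term has expectation at most $2\sqrt h$, by Cauchy–Schwarz.

For the first term, put $\Psi_\theta(G)=\mathbb E_\xi|\langle G\alpha(\xi),\bar w(\theta,\xi)\rangle|$. For fixed $\theta$, this is a seminorm in $G$ with mean at most $R$, and
$$\Psi_\theta(G)\le R\,(\mathbb E_\xi\|G\alpha\|^2)^{1/2}\le R\|G\|/\sqrt D.$$
It is thus subgaussian about its mean with variance proxy $R^2/D$. The Donsker–Varadhan inequality, applied conditionally on $\Theta$ as in [20], yields
$$\mathbb E\Psi_\Theta(G)\le R+R\sqrt{2I(G;\Theta)/D}\le3R.$$
Multiply (7) by $\mathbf 1_S$, take expectations and divide by $h$. ∎

**Theorem 2 (Converse).** *Let $\varepsilon\in(0,1)$, $\iota\in(0,1/2]$ and $\delta,\gamma\in[0,1]$. If $m\ge C\,d\ln(2d/\varepsilon)/(\varepsilon\iota)^2$, then for all $P$ and $Q$,*
$$\mathsf B_m(P,\delta,\gamma)\ge\mathsf D(\varepsilon,\delta,\gamma+\iota),\qquad\mathsf N_m(P,\delta,\gamma)\ge\frac{\mathsf D(\varepsilon,\delta,\gamma+\iota)}{C\,m\ln m}. \tag{8}$$
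*The second bound also holds if queries may include membership tests for $\mathcal G$.*

*Proof.* Fix an integer $1\le D\le\mathsf D(\varepsilon,\delta,\gamma+\iota)$. We construct a random instance on which any Planner satisfying (2) needs more than $D$ nats.

*Step 1: discretization.* Partition $\Omega$ into the Voronoi cells $\Omega_1,\dots,\Omega_M$ of a maximal $\varepsilon/2$-separated subset. The cells have diameter at most $\varepsilon$, and $M\le(1+4d/\varepsilon)^d$. Each cell contains a relative neighborhood of its center, so $q_j=Q(\Omega_j)>0$. Let $\bar x_j$ be the mean of $Q(\cdot\mid\Omega_j)$.

Let $\mathcal K$ be the set of $k\in L^2(P;\mathbb R^M)$ with $k_j\ge0$ and $\sum_jk_j\le1$ for which the kernel
$$K(\xi,\cdot)=\sum_jk_j(\xi)\,Q(\cdot\mid\Omega_j)$$
satisfies (K1) and (K2). This set is convex, closed and bounded, hence weakly compact.

*Step 2: one test for all kernels.* Let $\mathcal A$ be the set of functions $A_j(\xi)=\langle\alpha(\xi),\beta_j\rangle$ arising from $D$-spread pairs with $\beta=\beta_j$ on $\Omega_j$. It contains $0$.

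The set $\mathcal A$ is convex. To mix two members with weights $t$ and $1-t$, take the direct sums $(\sqrt t\,\alpha,\sqrt{1-t}\,\alpha')$ and $(\sqrt t\,\beta,\sqrt{1-t}\,\beta')$. The first two conditions of Definition 3 are immediate. The third holds because, for a unit vector $(y,y')$,
$$\big\|\sqrt t\langle y,\alpha\rangle+\sqrt{1-t}\langle y',\alpha'\rangle\big\|_{L^2(P)}\le\frac{\sqrt t\|y\|+\sqrt{1-t}\|y'\|}{\sqrt D}\le\frac1{\sqrt D}.$$

For $k\in\mathcal K$, $A\in\mathcal A$ and $\psi\in[0,1]^M$, define
$$L(k;A,\psi)=\mathbb E_P\sum_jk_jA_j+\frac{\varepsilon}{\gamma+\iota}\sum_j\psi_j(q_j-\mathbb E_Pk_j).$$
We claim that $\sup_{A,\psi}L>\varepsilon$ for every $k\in\mathcal K$. If $K$ violates (K3) at level $\gamma+\iota$, take $A=0$ and let the $\psi_j$ be the cell averages of a violating function.

Otherwise $K$ is admissible, so no subspace of dimension below $D$ satisfies (3). We can then successively choose $f_1,\dots,f_D:\Omega\to[-1,1]$ with each $Kf_i$ at distance more than $\varepsilon$ from the span of its predecessors. Gram–Schmidt gives orthonormal $\phi_1,\dots,\phi_D$ with $\mathbb E_P[\phi_i\,Kf_i]>\varepsilon$. The pair
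$$\alpha=D^{-1/2}(\phi_i)_{i\le D},\qquad\beta_j=D^{-1/2}\big(\mathbb E_Q[f_i\mid\Omega_j]\big)_{i\le D}$$
is $D$-spread, and with $\psi=0$ it gives $L>\varepsilon$. This proves the claim.

The function $L$ is affine and weakly continuous in $k$, and linear and continuous in $(A,\psi)$. Its supremum over $(A,\psi)$ is weakly lower semicontinuous, so its minimum on $\mathcal K$ is attained and exceeds $\varepsilon$. By the minimax theorem [21], a single $D$-spread pair $(\alpha,\beta)$ and a single $\psi$ satisfy
$$L(k;A,\psi)\ge\varepsilon\qquad\text{for all }k\in\mathcal K. \tag{9}$$
If $\mathcal K$ is empty, any choice satisfies (9).

*Step 3: the instance.* Put $h=m-1$, and let $G:H\to\mathbb R^h$ be a standard Gaussian matrix. Write actions as $u=(w,u_m)$, and set
$$\mathcal G=\operatorname{conv}\bigcup_{j=1}^M\ \overline{\Omega_j}\times(G\beta_j+\mathbb B)\times\{1-\psi_j\}.$$
This set is compact and satisfies Assumption 1. At $x\in\Omega_j$, the Simulator returns $w$ uniform on $G\beta_j+\mathbb B$, with $u_m=1-\psi_j$. Thus $J_Q=1-\sum_jq_j\psi_j$.

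*Step 4: a successful Planner defines a kernel.* Suppose a Planner satisfies (2) for every $G$. Let $\Theta$ consist of its data and random seed, and let $S$ be the event that its action is safe. On $S$, there is a probability vector $\nu$ with
$$\Big\|\sum_j\nu_j\bar x_j-\xi\Big\|\le\varepsilon,\qquad\Big\|w-G\sum_j\nu_j\beta_j\Big\|\le1,\qquad1-u_m=\sum_j\nu_j\psi_j.$$
Choose the one of least norm, which is a measurable choice. Set $k(\xi)=\mathbb E[\nu\mathbf 1_S\mid\xi]$, averaging over $G$ and $\Theta$.

The first relation gives (K1), and safety gives (K2). Hence $k\in\mathcal K$. The third relation gives
$$\sum_j\psi_j(q_j-\mathbb E_Pk_j)=\mathbb E\ell-J_Q\le\gamma.$$
Substituting into (9),
$$\mathbb E\Big[\mathbf 1_S\sum_j\nu_j\langle\alpha(\xi),\beta_j\rangle\Big]\ge\varepsilon-\frac{\varepsilon\gamma}{\gamma+\iota}\ge\frac{\varepsilon\iota}2.$$
For $m$ as in the theorem, this contradicts Lemma 2 unless $I(G;\Theta)>D$.

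*Step 5: counting information.* A message bit or a membership test carries at most $\ln2$ nats. Given the past, a sample carries at most the expected relative entropy of its law with respect to $\mathcal N(0,I_h)$. With $\rho$ as in Lemma 2, this is at most
$$-\ln\operatorname{vol}(\mathbb B)+\tfrac h2\ln(2\pi)+\tfrac12\mathbb E\rho^2\le C\,m\ln m.$$
The chain rule for mutual information gives (8). ∎

Both parts of the hard instance come from duality. The witness against low rank becomes the constraint set, and the multiplier of the marginal constraint (K3) becomes the cost.

**Corollary 1 (Samples Are a Universal Interface).** *For all $P,Q,m$, all $\delta,\gamma\in[0,1]$ and $\iota\in(0,1/2]$, there is $m'\le(n/\iota)^C$ such that*
$$\mathsf N_m(P_\iota,\ \delta+\iota,\ \gamma+3\iota)\le(n/\iota)^C\big(1+\mathsf B_{m'}(P,\delta,\gamma)\big).$$

*Proof.* Apply Theorem 1 with $\gamma+\iota$ in place of $\gamma$. Bound the width by Theorem 2 at the same $\varepsilon$. ∎

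**Remark 1 (The slack).** Theorems 1 and 2 are both linear in the width. They differ by polynomial prefactors, the slack $\iota$, and a polynomial change of the precision $\varepsilon$, which amounts to a polynomial change of the action dimension. Within these losses, a white-box encoder has no advantage over nonadaptive feasibility samples.

To evaluate the width from below, we use the following consequence of Definition 3.

**Lemma 3 (Width Certificate).** *Suppose a $D$-spread pair satisfies $\mathbb E_P\langle\alpha,K\beta\rangle\ge\theta\ge2\varepsilon$ for every $(\varepsilon,\delta,\gamma)$-admissible $K$. Then $\mathsf D(\varepsilon,\delta,\gamma)\ge(\theta-2\varepsilon)^2D$.*

*Proof.* Let $K,V$ satisfy Definition 2, and let $\Pi$ be the projection onto $V$. The little Grothendieck theorem [22, Sec. 5] states that a linear map $W$ from bounded real functions to a Hilbert space satisfies
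$$\sum_i\|Wf_i\|^2\le\frac\pi2\|W\|^2\sup_x\sum_if_i(x)^2.$$
Applied to $W=(I-\Pi)K$ and the coordinates of $\beta$, it gives $\|(I-\Pi)K\beta\|_{L^2(P)}\le2\varepsilon$.

For each unit vector $\phi\in V$ we have $\|\mathbb E_P[\phi\,\alpha]\|^2\le1/D$, so $\|\Pi\alpha\|_{L^2(P)}^2\le\dim V/D$. Hence
$$\theta\le\mathbb E_P\langle\Pi\alpha,K\beta\rangle+\mathbb E_P\langle\alpha,(I-\Pi)K\beta\rangle\le\sqrt{\dim V/D}+2\varepsilon.\qquad∎$$

### C. Simulation at Noisy Contexts

Suppose $\xi=\Gamma(\zeta)$, where $\zeta$ is standard Gaussian in $\mathbb R^p$ and $\Gamma:\mathbb R^p\to\mathbb R^d$ is $1$-Lipschitz. Up to scaling, this includes uniform laws on boxes and the outputs of Lipschitz generative models.

The Simulator is run at $\xi+\sigma Z$, where $Z$ is an independent standard Gaussian and $\sigma\in(0,1]$. This gives the barycentric kernel $H_\sigma f(\xi)=\mathbb Ef(\xi+\sigma Z)$.

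**Lemma 4 (Width of Gaussian Smoothing).** *Let $k\ge1$ and $J=\lceil4k/\sigma^2\rceil$. There is a subspace $V\subseteq L^2(P)$ of dimension at most $(p+1)^J(d+1)^k$ such that $\operatorname{dist}(H_\sigma f,V)\le2^{-k}$ whenever $|f|\le1$.*

*Proof.* Put $g=H_\sigma f$. For a multi-index $a$, we have $\sigma^{|a|}\partial^ag(\xi)=\mathbb E[f(\xi+\sigma Z)\mathrm{He}_a(Z)]$, where $\mathrm{He}_a$ is the Hermite polynomial of squared norm $a!$. By Bessel's inequality,
$$\|\nabla^lg(\xi)\|^2=\sum_{|a|=l}\frac{l!}{a!}(\partial^ag(\xi))^2\le\frac{l!}{\sigma^{2l}}. \tag{10}$$

Now work in $L^2$ of the Gaussian $\zeta$. Let $\Pi$ project onto polynomials of degree below $J$. The Hermite expansion gives $\|F-\Pi F\|_{L^2}\le J^{-1/2}\|\nabla F\|_{L^2}$. So $\nabla F\mapsto F-\Pi F$ extends to a linear operator $T$ on square-integrable vector fields, with norm at most $J^{-1/2}$. The operator $Aw=T(\nabla\Gamma^\top w)$, acting on $\mathbb R^d$-valued fields, has the same norm bound.

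Let $w_l=(\nabla^lg)\circ\Gamma$. Let $\Pi$ act on tensors entrywise, and let $A$ act on their last index. The chain rule gives $w_l=\Pi w_l+Aw_{l+1}$. Iterating,
$$w_0=\sum_{l<k}A^l\Pi w_l+A^kw_k.$$
By (10), the last term has norm at most $(k/(J\sigma^2))^{k/2}\le2^{-k}$. The sum lies in a space that does not depend on $f$ and has dimension at most $(p+1)^J\sum_{l<k}d^l$.

Let $V$ be the image of this space under conditional expectation given $\xi$. That map is a contraction and fixes $w_0$, which proves the lemma. ∎

**Theorem 3 (Quasi-Polynomial Complexity).** *Let $R\ge1$, and let $Q$ be the law of $\xi+\sigma Z$ conditioned on $R\,\mathbb B$.*

*(a) If $\Pr[\|\xi+\sigma Z\|>R]\le(\iota/n)^C$, then*
$$\mathsf N_m(P_\iota,2\iota,3\iota)\le(n+p)^{C\sigma^{-2}\ln(n/\iota)}.$$

*(b) Let $P=\mathcal N(0,I_d)$ with $d\ge C$, and let $\sigma\in[d^{-1/8},1]$, $R=(1+\sigma^2)\sqrt d$, $m=d^2$ and $\iota=1/d$. Then*
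$$d^{(\ln d)/(C\sigma^2)}\ \le\ \mathsf N_m(P_\iota,0.99,1)\ \le\ \mathsf N_m(P_\iota,2\iota,3\iota)\ \le\ d^{C(\ln d)/\sigma^2}.$$
*The lower bound also holds for $\mathsf B_m(P_\iota,0.99,1)$.*

*Proof.* Dividing contexts by $R$ gives (1), and it can only decrease the error in (K1).

*Part (a).* Take $\varepsilon$ from Theorem 1. Let $\eta(\xi)=\Pr[\|\xi+\sigma Z\|>R\mid\xi]$, so that $\mathbb E\eta\le\varepsilon^4/8$ when $C$ is large. If $\eta(\xi)\le\varepsilon^2$, let $K(\xi,\cdot)$ be $\mathcal N(\xi,\sigma^2I)$ restricted to the ball. Otherwise let it be zero.

Cauchy–Schwarz bounds the error in (K1) by $\sigma\sqrt{\eta(\xi)}\le\varepsilon$. The missing mass satisfies
$$\mathbb E[1-\mu]\le\mathbb E\eta+\mathbb E\eta/\varepsilon^2\le\varepsilon^2/4.$$
The measure $\mathbb E_PK(\xi,\cdot)$ is dominated by $Q$, so (K2) and (K3) hold with tolerance $\iota$. Finally, $|Kf-H_\sigma f|\le1-\mu$, which has $L^2(P)$ norm at most $\varepsilon/2$. Apply Lemma 4 with $k=\lceil\log_2(2/\varepsilon)\rceil$, and then Theorem 1.

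*Part (b).* The escape probability is $\Pr[\chi^2_d>(1+\sigma^2)d]\le e^{-\sigma^4d/8}\le e^{-\sqrt d/8}$. So (a) gives the upper bound.

For the lower bound, let $\xi$ now denote the shrunken and rescaled context, so that $\Omega=\mathbb B$. Its direction $\hat\xi$ is uniform on the sphere. Put $a=e^{-3\sigma^2}$. Since $1-\iota\ge e^{-\sigma^2}$ and $\sigma^4d\ge\sqrt d$, we have $\Pr[\|\xi\|<a]=o(1)$ as $d\to\infty$, uniformly in $\sigma$.

Let $r$ be the largest even integer at most $(\ln d)/(12\sigma^2)$. Then $a^r\ge d^{-1/4}$ and $r\le d^{1/4}\ln d$. Set
$$\alpha(\xi)=\hat\xi^{\otimes r},\qquad\beta(x)=x^{\otimes r},\qquad\varepsilon=d^{-2/5}.$$
The largest eigenvalue of $\mathbb E[\alpha\alpha^\top]$ equals the norm of the integral operator on the sphere with kernel $\langle v,v'\rangle^r\ge0$. By Schur's test, this is at most
$$\mathbb E\,\hat\xi_1^{\,r}=\frac{(r-1)!!}{d(d+2)\cdots(d+r-2)}\le(r/d)^{r/2}\le d^{-r/4}.$$
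So the pair is $d^{r/4}$-spread.

Let $K$ be $(\varepsilon,0.99,1)$-admissible. The function $\langle\alpha,K\beta\rangle=\int\langle\hat\xi,x\rangle^rK(\xi,dx)$ is nonnegative. When $\|\xi\|\ge a$, the tangent inequality $t^r\ge a^r+ra^{r-1}(t-a)$ and (K1) give
$$\langle\alpha,K\beta\rangle\ge a^r\big(\mu(\xi)-r\varepsilon/a\big).$$
Since $\mathbb E\mu\ge0.01$ and $r\varepsilon=o(1)$, the expectation is at least $d^{-1/4}/200$. Lemma 3 now shows that the width is at least $d^{r/4-1}$.

Theorem 2 applies with $\gamma=1$ and slack $1/2$, because $d^2\ge Cd^{9/5}\ln d$. Both lower bounds follow. ∎

In part (b), achieving safety on one context in a hundred takes as many samples, up to the constant in the exponent, as achieving safety on nearly all contexts while matching the Simulator's cost.

The virtual sample is essential here. In the rescaled coordinates, a context with $\|\xi\|\ge a$ lies in the hull of the queried contexts only if $\langle\hat\xi,X_i\rangle\ge a$ for some $i$. With $N$ queries this has probability at most $Ne^{-a^2d/2}$. Without $\hat y$, Algorithm 1 would therefore need $e^{\Omega(d)}$ samples.

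### D. Adversarial Contexts

In closed loop, one may know only a compact set $\Xi\subseteq\operatorname{conv}\Omega$ containing the contexts. Let $\operatorname{vert}(\Xi)$ be the least number of points of $\Omega$ whose convex hull contains $\Xi$. Querying these points and interpolating, as in [3], [4], is safe on all of $\Xi$. The next theorem shows that no interface does substantially better.

**Theorem 4 (Worst-Case Optimality of Convex Hulls).** *Let $\Xi\subseteq\operatorname{conv}\Omega$ be compact and nonempty, let $\iota\in(0,1/2]$, and let $m\ge(d/\iota)^C$. There is a law $P$ on $\Xi$ such that*
$$\operatorname{vert}\big((1-\iota)\Xi\big)\le(d/\iota)^C\big(1+\mathsf B_m(P,1/2,1)\big).$$

*Proof.* As in [23], we treat polytope approximation as a hitting-set problem. Put $t=\iota/\sqrt d$, and let $\mathcal E$ be a $t/(4d)$-net of the unit sphere with $\ln|\mathcal E|\le Cd\ln(d/\iota)$. For $v\in\mathcal E$, let $\xi_v$ maximize $\langle v,\cdot\rangle$ on $\Xi$, and define the nonempty cap
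$$F_v=\{x\in\Omega:\langle v,x-\xi_v\rangle\ge-t/2\}.$$

*Step 1: hitting the caps suffices.* Suppose a finite set $A\subseteq\Omega$ meets every cap. The support functions of $A$ and $\Xi$ are $d$-Lipschitz, so $\Xi\subseteq\operatorname{conv}A+t\mathbb B$. The hull of the anchors contains $d^{-1/2}\mathbb B$. Hence $(1-\iota)\Xi$ lies in the hull of $A$ and the anchors.

Let $\Lambda$ be the fractional hitting number of the caps. Greedy rounding [24] gives a hitting set of size at most $(1+\ln|\mathcal E|)\Lambda$. Thus
$$\operatorname{vert}((1-\iota)\Xi)\le(1+\ln|\mathcal E|)\Lambda+2d(d+1). \tag{11}$$
If $\Lambda<8$, the theorem follows. Assume $\Lambda\ge8$.

*Step 2: many caps with little overlap.* By linear programming duality, there are weights $y_v\in[0,1]$ with $\sum_vy_v=\Lambda$ and $\sum_{v:x\in F_v}y_v\le1$ for all $x\in\Omega$. Retain each cap independently with probability $y_v$. By Chebyshev's inequality, at least $\Lambda/2$ caps are retained with probability at least $1/2$.

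A fixed $x$ lies in $k$ or more retained caps with probability at most $1/k!$. The halfspaces defining the caps produce at most $(|\mathcal E|+1)^d$ membership patterns. Take $k=\lceil Cd^2\ln(d/\iota)\rceil$. A union bound then gives caps $F_1,\dots,F_M$, with $M\ge\Lambda/2$, that cover each point at most $k$ times. Denote their directions by $v_j$ and their maximizers by $\xi_j$.

*Step 3: the certificate.* Let $j$ be uniform on $\{1,\dots,M\}$, and let $P$ be the law of $\xi_j$. The pair
$$\alpha(\xi)=\mathbb E[e_j\mid\xi_j=\xi],\qquad\beta(x)=k^{-1/2}\big(\mathbf 1\{x\in F_i\}\big)_{i\le M}$$
is $M$-spread, by Jensen's inequality.

Set $\theta=t/(24d\sqrt k)$ and $\varepsilon=\theta/4$, and let $K$ be $(\varepsilon,1/2,1)$-admissible. The function $\langle v_j,x-\xi_j\rangle$ is at most $2d$ on $F_j$ and below $-t/2$ elsewhere. By (K1), its integral against $K(\xi_j,\cdot)$ is at least $-\varepsilon$. It follows that
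$$K(\xi_j,F_j)\ge\frac{t\mu(\xi_j)/2-\varepsilon}{3d}.$$
By (K2), $\mathbb E_P\langle\alpha,K\beta\rangle=k^{-1/2}\,\mathbb E K(\xi_j,F_j)\ge\theta$. Lemma 3 and Theorem 2 give
$$\mathsf B_m(P,1/2,1)\ge\theta^2M/4\ge\theta^2\Lambda/8.$$
Combining this with (11) completes the proof. ∎

For $\Omega=\mathbb B$, the spherical-cap estimate used above gives $\operatorname{vert}(a\mathbb B)\ge e^{a^2d/2}$. Thus the same geometry has exponential complexity under its worst context law and quasi-polynomial complexity under a Gaussian law.

### E. Computational Properties

*1) Running time:* Suppose $P$ and $K$ can be sampled and the basis of $V$ can be evaluated. Algorithm 1 then consists of linear algebra and one linear program per context, all of size polynomial in $n$, $1/\iota$ and $D$. For standard Gaussian contexts, $V$ can be taken to be the polynomials of degree $O(\sigma^{-2}\ln(1/\varepsilon))$. Indeed, $H_\sigma f$ is the Ornstein–Uhlenbeck smoothing of a bounded function with correlation $(1+\sigma^2)^{-1/2}$, so its Hermite tail decays geometrically. We do not give an efficient way to find an optimal kernel for general laws.

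*2) Long horizons:* Suppose $T$ successive contexts are independent of the training data and each has law $P_\iota$. A union bound then controls the whole trajectory, whatever the dependence among the contexts. In Theorem 3(a), taking $\iota$ of order $1/T$ adds $O(\sigma^{-2}\ln T)$ to the exponent. Contexts that depend on the learned controller are not covered by this argument. For them, the interpolation of Section IV-D remains safe on $\Xi$.

## V. Conclusion

For jointly convex constraints, the information needed for safe contextual control is determined, up to polynomial slack, by the barycentric width of the context laws. One virtual sample attains this complexity (Theorem 1), and no interface improves on it (Theorem 2). Simulation at noisy contexts makes the width quasi-polynomial, with a tight exponent in the Gaussian case (Theorem 3). Under the worst context law, the complexity is that of polytope approximation (Theorem 4).

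**Open directions.** It remains open whether the width can be attained when $P$ is known only through a comparable number of contexts. It is also open whether a similar characterization holds for unions of a few convex sets, which would bring obstacle avoidance within reach.
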